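# Selective Exploration Achieves the Optimal Rate for Behavioral Cloning from Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations without action labels are plentiful, but a robot that uses them must find out for itself which actions they show. Behavioral cloning from observation (BCO) does this with an inverse dynamics model. Robertson and Walter argued that training this model concurrently with the policy reaches error $\epsilon$ after about $B/\epsilon^2$ transitions, where $B$ is the squared kernel norm of the model. Their analysis requires a good initial policy and recoverable mistakes. Here, we remove both requirements and improve the rate. For $K$ actions, stochastic dynamics and any stochastic expert, we give a polynomial-time algorithm that needs $O(B(K+\log(B/\epsilon))/\epsilon)$ transitions. It explores only when a demonstrated transition resembles those that have been missing from its own experience. We also show that the minimax total error over $n$ transitions is $\Theta(B(K+\log(n/B)))$ in the worst case over horizons, so the factor $K$ and the logarithm are both necessary. The upper bounds extend to classes of finite Littlestone dimension, to approximate inverse models, and to next-state predictors fitted on finitely many demonstrations.

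## 1 Introduction

Imitation learning spares a robot much of the search that makes reinforcement learning expensive. When the expert's actions are recorded, behavioral cloning (BC) turns the problem into supervised learning. Many demonstrations, such as videos, record only states.

BCO [1] supplies the missing actions with an inverse dynamics model trained on the robot's own transitions. The difficulty is that the model must be accurate on the expert's transitions, which the robot cannot yet produce. Robertson and Walter [2] proposed BCO\*, which alternates between improving the model and running the cloned policy. Their main result (Theorem 4.10) is the sample complexity

$$O\left(u^2B\log\frac{1/\epsilon-u}{1/\epsilon_0-u}+\frac{B}{\epsilon^2}\right). \tag{1}$$

Here $u$ measures the cost of recovering from a mistake, and the initial policy must have error $\epsilon_0<1/u$. Their derivation treats a fraction of each rollout as a sample from the expert and then passes to a continuum limit.

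In the first part of this paper, we add a selective exploration rule to concurrent training and prove that

$$O\left(\frac{B\,(K+\log(B/\epsilon))}{\epsilon}\right) \tag{2}$$

transitions suffice, rounded up to whole episodes. The algorithm runs in polynomial time. It uses no labeled demonstrations, initial policy, recoverability or policy class. In the second part, we prove lower bounds that match (2) up to a constant for small $\epsilon$ and long horizons. They also show that the dependence on $K$, which (1) does not display, remains even with a good initial policy.

## 2 Related Work

The closest work is [2]. We keep its assumptions of a kernel inverse model and unlimited unlabeled demonstrations. Morin et al. [3] and Schäfer et al. [4] explain when inverse models are more sample efficient than BC. Their analyses train the model on labeled expert transitions, so the robot has no need to explore. Acting by imagining a next state and labeling it is the approach of Du et al. [5], and Luo and Du [6] use imagined states to guide exploration empirically.

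Other guarantees for imitation from observation use different side information. FAIL [7], and the hybrid method built on it [8], use policy and value function classes. MobILE [9] learns a forward model. These bounds scale as $\epsilon^{-2}$ and polynomially in the horizon. We know of no earlier $\tilde O(1/\epsilon)$ interaction bound for kernel inverse models and general stochastic experts, with or without an efficient algorithm.

If the expert and the dynamics are deterministic, the robot can check whether it reached the demonstrated state. This gives it the feedback of bandit multiclass classification. There, the optimal mistake bound for Littlestone dimension $L$ is $\Theta(KL)$ [10, 11], and efficient algorithms are known under strong linear separability [12]. Our first lower bound adapts the guessing construction from this literature. In a stochastic problem the check is unavailable, and we show that the additional cost is of order $L\log(n/L)$.

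Our algorithm borrows several tools. Comparing observed examples with an unlabeled distribution is the basic idea of positive-unlabeled learning [13]. Our update is a form of Winnow [14], in the matrix version of [15, 16], which can be computed with kernels [17]. For general classes we use the expert construction of [18]. Our contribution is to use these tools to locate the errors of an inverse model that its own rollouts do not reveal.

## 3 Preliminaries

### 3.1 Notation

We consider an episodic Markov decision process with a countable state space $S$, a set $A$ of $K\ge2$ actions, horizon $T$, and unknown transitions $P(s'\mid s,a)$. States include the time within the episode. The expert $\pi^*(a\mid s)$ may be stochastic. Its next-state distribution is

$$v(s'\mid s)=\sum_a\pi^*(a\mid s)P(s'\mid s,a).$$

An inverse dynamics model $M$ assigns an action to each transition $z=(s,s')$. We write $\mathbf e_a$ for a standard basis vector and TV for total variation distance. Logarithms are natural, and $c,C,C'$ are positive absolute constants.

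The robot runs $N$ episodes, and we number their steps $t=1,\dots,n$, where $n=NT$. Let $q_t$ be the law of its action $a_t$, given $s_t$ and everything it saw or drew in earlier steps. Its *total error* is

$$R_n=\mathbb E\sum_{t=1}^n \mathrm{TV}\big(q_t,\pi^*(\cdot\mid s_t)\big).$$

Policies may use memory. The *error* $\ell(\pi)$ of a policy is the same expected sum over one episode of $\pi$, divided by $T$. For a deterministic expert, this is the on-policy $0$-$1$ loss of [2].

### 3.2 The Off-Policy Problem

Let $\mathbb P^\pi$ be the law of a state-action trajectory and $J(\pi)$ its expected cost. Because $\ell$ is measured on the robot's own states, it controls both.

**Theorem 3.1** (cf. Ross et al. [19]). *We have $\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi^*})\le T\ell(\pi)$. If the expert's cost-to-go satisfies $Q^{\pi^*}(s,a)-Q^{\pi^*}(s,b)\le u$ for all $s,a,b$, then $J(\pi)\le J(\pi^*)+uT\ell(\pi)$.*

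*Proof.* For the first claim, couple the two actions maximally until they first differ. For the second, use the telescoping identity
$$J(\pi)-J(\pi^*)=\mathbb E^\pi\sum_t\sum_a\big(q_t(a)-\pi^*(a\mid s_t)\big)Q^{\pi^*}(s_t,a).\qquad\square$$

Concurrent training alone need not make $\ell$ small. Suppose the expert takes action 2 at some state, but the model labels that transition as action 1. The robot then takes action 1 and reaches a different state, which the model may label correctly. No rollout ever contradicts the model, however good the policy is elsewhere.

Exploring at a fixed rate $\gamma$ repairs this at a price. It costs up to $\gamma n$ errors, and it is only guaranteed to expose a mislabeling at a $\gamma/K$ fraction of the rate at which it occurs. Balancing these terms gives an $\epsilon^{-2}$ bound again.

## 4 Theoretical Analysis

### 4.1 Assumptions

#### 4.1.1 Demonstrations

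In [2], the unlabeled demonstrations are unlimited and cover every state the robot can reach. We need only one demonstrated successor per step.

**Assumption 4.1.** At its current state $s$, the robot can draw a sample from $v(\cdot\mid s)$.

Theorem 4.7 removes this assumption.

#### 4.1.2 Learnability

Let $\mathcal H$ be a reproducing kernel Hilbert space on $S\times S$, with feature map $\phi$ satisfying $\|\phi(z)\|\le1$.

**Assumption 4.2.** For some $B\ge1$ and $\zeta\ge0$, there is $f=(f_a)_{a\in A}\in\mathcal H^K$ with $\sum_a\|f_a\|^2\le B$ and
$$\mathbb E_{s'\sim P(\cdot\mid s,a)}\|f(s,s')-\mathbf e_a\|_2^2\le\zeta\qquad\text{for all }s,a.$$

The complexity $\mathbf y^\top\Theta^{-1}\mathbf y$ used in [2] is the squared norm of the smallest interpolant of the labels. Their setting thus corresponds to $\zeta=0$, with $B$ in the role of their $\|M^*\|_K$. Positive $\zeta$ allows approximation error and transitions that do not determine the action. The algorithm needs neither $B$ nor $\zeta$.

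We also treat classes without kernel structure.

**Assumption 4.3.** The robot has a deterministic online classifier that makes at most $L\ge1$ mistakes on any sequence of examples $((s,s'),a)$ with $P(s'\mid s,a)>0$.

This holds if the true inverse model lies in a known class of Littlestone dimension $L$ [14, 20]. Under Assumption 4.2 with $\zeta=0$, the perceptron gives $L=\lceil2B\rceil$.

### 4.2 On-Policy Bound

Fix a state $s$, a model $M$, and a function $g\ge0$ on transitions, which we call the *suspicion*. Let $\hat v$ be the next-state distribution available to the robot, so that $\hat v=v$ under Assumption 4.1. The robot acts as follows.

> **Action rule.** Draw $\tilde s\sim\hat v(\cdot\mid s)$. Set $\tilde z=(s,\tilde s)$ and $\gamma=\min\{1,g(\tilde z)\}$. With probability $\gamma/2$, explore by taking a uniform action. Otherwise take $M(\tilde z)$.

The next lemma says that suspicion of the imagined transition must either carry over to the real transition or expose a mistake.

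**Lemma 4.4.** *Let $a$ be the action taken, $z$ the resulting transition, and $\xi(s)=\mathrm{TV}(\hat v(\cdot\mid s),v(\cdot\mid s))$. Then*
$$\mathbb E\gamma\le4\,\mathbb Eg(z)+4K\Pr[M(z)\ne a]+4\xi(s).$$

*Proof.* Let $\mu_b$ be the probability that $M$ mislabels a transition generated by action $b$ at $s$. Every action is taken with probability at least $\mathbb E\gamma/(2K)$. If some $\mu_b>1/2$, then $\Pr[M(z)\neq a]\ge\mathbb E\gamma/(4K)$ and we are done.

Otherwise, let $x_b$ and $\hat x_b$ be the probabilities that $M$ outputs $b$ under $v(\cdot\mid s)$ and $\hat v(\cdot\mid s)$. Then
$$x_b\ge\pi^*(b\mid s)(1-\mu_b)\ge\tfrac12\pi^*(b\mid s),\qquad \Pr[a=b]\ge\tfrac12\hat x_b.$$
Let $G_b\in[0,1]$ be the mean of $\min\{1,g\}$ over transitions generated by $b$. We obtain
$$\mathbb Eg(z)\ge\frac12\sum_b\hat x_bG_b\ge\frac14\sum_b\pi^*(b\mid s)G_b-\frac{\xi(s)}2.$$
The last sum is the mean of $\min\{1,g\}$ under $v$, which is at least $\mathbb E\gamma-\xi(s)$. $\square$

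### 4.3 Iterative BCO

It remains to choose the suspicion. We maintain a self-adjoint operator $X_t$ that grows along imagined transitions and shrinks along real ones. A large eigenvalue indicates a kind of transition that the expert produces and the robot does not.

Transitions are represented by finite-rank operators $0\preceq\Psi_t(z)\preceq I$, where the map $\Psi_t$ is fixed before step $t$. The number $r$ is an upper bound on the rank of every $X_t$.

> **Algorithm 1: BCO with selective exploration**
>
> Set $X_1=0$ and initialize an online classifier $M_1$. For $t=1,\dots,n$:
>
> 1. Define $g_t(z)=\frac1r\operatorname{tr}\big(e^{X_t}\Psi_t(z)\big)$.
> 2. Apply the action rule at $s_t$ with $M_t$ and $g_t$, obtaining $\tilde z_t,\gamma_t,a_t,z_t$.
> 3. Set $X_{t+1}=X_t+\frac1{80}\mathbb 1\{g_t(\tilde z_t)\le1\}\,\Psi_t(\tilde z_t)-\frac14\Psi_t(z_t)$.
> 4. Give $(z_t,a_t)$ to the classifier to obtain $M_{t+1}$.
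>
> Output the policy $\hat\pi$ that picks one of the $N$ episodes uniformly, restores the algorithm's memory from the start of that episode, and runs the algorithm for one episode.

By construction, $\mathbb E\,\ell(\hat\pi)=R_n/n$.

In the *kernel version*, the classifier is the multiclass perceptron. The operator $\Psi_t(z)$ is block diagonal on $\mathcal H^K$, and its block for action $a$ is
$$\mathbb 1\{M_t(z)\ne a\}\;\phi(z)\otimes\phi(z).$$
We take $r=2Kn$. The reason for this choice is that, when $\zeta=0$ and $z$ is a possible transition,
$$\langle f,\Psi_t(z)f\rangle=\sum_{a\ne M_t(z)}f_a(z)^2=\mathbb 1\{M_t\text{ mislabels }z\}.$$
A single fixed vector therefore counts the errors of all the models $M_t$, including errors the robot never observes.

#### 4.3.1 Convergence to the Expert

We can now state the main result. The remaining proofs are in the appendix.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, the kernel version of Algorithm 1 runs in time polynomial in $n$ and $K$, and*
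$$R_n\le C\big(B(K+\log n)+K\zeta n\big).$$
*In particular, if $\zeta=0$ and $\epsilon\in(0,1)$, then $\mathbb E\,\ell(\hat\pi)\le\epsilon$ whenever $n\ge C'B(K+\log(B/\epsilon))/\epsilon$.*

Running time is counted in real arithmetic, with unit cost for a kernel evaluation or a draw from $v$. A different choice of $\Psi_t$, which is not efficient in general, handles arbitrary classes.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.3, for $n\ge L$, a version of Algorithm 1 achieves*
$$R_n\le CL\big(K+\log(n/L)\big).$$

With finitely many demonstrations, one can fit a next-state predictor $\hat v$ before interacting. Supervised learning controls its error only on the expert's states:
$$\bar\xi=\mathbb E^{\pi^*}\sum_{t=1}^T\mathrm{TV}\big(\hat v(\cdot\mid s_t),v(\cdot\mid s_t)\big).$$
This is enough after one change. Call a step *alarmed* if the robot explores or $g_t(\tilde z_t)>1$. After completing an alarmed step, the robot skips lines 3 and 4 for the rest of that episode.

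**Theorem 4.7.** *Under Assumption 4.2 alone, the kernel version with this change and any predictor $\hat v$ satisfies*
$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^*})\le C\left(\frac{B(K+\log(NT))}{N}+KT\zeta\right)+11\,\bar\xi.$$

For $\zeta=0$, the robot thus matches the whole trajectory distribution to within $\epsilon+11\bar\xi$ after $O(B(K+\log(BT/\epsilon))/\epsilon)$ episodes. The horizon enters this count only logarithmically, and $\hat v$ may be arbitrary at states the expert never visits.

### 4.4 BCO vs. BC

Suppose $\zeta=0$. If each imagined transition were followed by its action label, the perceptron alone would give $R_n\le2B$. The next theorem shows that the extra factor in our bounds is an unavoidable cost of missing labels. Its condition on $B$ is mild, since $\zeta=0$ already forces $B\ge K$.

**Theorem 4.8.** *Let $B\ge\max\{2K,16\}$ and $n=NT\ge KB$. There is a family of problems with common $\phi$ and $v$, satisfying Assumption 4.2 with $\zeta=0$, on which every algorithm has, on average,*
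$$\min\Big\{\frac{R_n}n,\ \mathbb E\,\ell(\hat\pi)\Big\}\ge c\,\frac{B\big(K+\log\min\{T,n/B\}\big)}{n}.$$
*There is also such a family on which $\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^*})\ge c\min\{1,KB/N\}$. Both bounds hold even if the algorithm knows $v$ exactly. They also hold under Assumption 4.3, with any integer $1\le L\le n/K$ in place of $B$.*

Under these conditions and $T\ge\sqrt{n/B}$, Theorems 4.6 and 4.8 show that the minimax total error is
$$\Theta\big(B(K+\log(n/B))\big).$$
The polynomial-time algorithm attains it when $n\ge B^2$.

The term $KB$ is necessary already for the noisy experts of [2], with $u\le1$ and an initial policy whose error is only eight times the lower bound. The proof for the logarithmic term uses a more general stochastic expert.

## 5 Discussion

We have shown that concurrent training needs only $\tilde O(KB/\epsilon)$ transitions when exploration is directed at what the rollouts fail to reproduce. Neither a labeled initialization nor recoverability is required.

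Our results are theoretical, and we have not optimized the constants. The output policy continues to update within an episode, and the action set is finite. For short horizons, the additive logarithms in the upper and lower bounds differ. It would also be useful to know whether the fast rate is achievable in polynomial time when the inverse model is merely separable with a margin. Theorem 4.6 settles only the statistical side of that question.

## 6 Appendix

### 6.1 Proofs

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on $s_t$ and all earlier steps. For the analysis only, at step $t$ draw an expert action $\bar a_t\sim\pi^*(\cdot\mid s_t)$ and a transition $\bar z_t$ generated by it. Couple these with $\tilde z_t$ so that $\Pr_t[\tilde z_t\ne\bar z_t]=\xi(s_t)$. Exploration and the real transition use fresh randomness.

We count two kinds of errors:

- $m$ is the number of *observed mistakes*, the steps with $M_t(z_t)\ne a_t$.
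- $h$ is the number of *hidden mistakes*, the steps with $\tilde z_t=\bar z_t$, $g_t(\tilde z_t)\le1$ and $M_t(\tilde z_t)\ne\bar a_t$.

Given the past and $\tilde z_t$, a step is alarmed with probability between $\gamma_t/2$ and $\gamma_t$.

Define the potential
$$\Phi_t=1+\tfrac1r\operatorname{tr}(e^{X_t}-I).$$
Then $\Phi_1=1$. Since $X_t$ has rank at most $r$, we have $\Phi_t\ge0$, and $e^\lambda\le r\Phi_t$ for every nonzero eigenvalue $\lambda$ of $X_t$.

**Lemma 6.1.** *At every step where the updates are performed,*
$$\Phi_{t+1}-\Phi_t\le\frac{\gamma_t}{64}-\frac{g_t(z_t)}8, \tag{3}$$
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\frac{\mathbb E_t\gamma_t}{64}+\frac K8\Pr\nolimits_t[M_t(z_t)\ne a_t]+\frac{\xi(s_t)}8. \tag{4}$$
*Under Assumption 4.1, Algorithm 1 satisfies*
$$R_n\le64+8K\,\mathbb Em+\mathbb Eh. \tag{5}$$

*Proof.* Put $U=\mathbb 1\{g_t(\tilde z_t)\le1\}\Psi_t(\tilde z_t)$, $V=\Psi_t(z_t)$ and $Y=U/80-V/4$. Work in the finite-dimensional space spanned by the ranges of $X_t$, $U$ and $V$. Since $0\preceq U,V\preceq I$,
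$$Y^2\preceq\frac{2U^2}{80^2}+\frac{2V^2}{16}\preceq\frac U{3200}+\frac V8.$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives $e^Y\preceq I+U/64-V/8$.

The Golden–Thompson inequality [21, §IX.3] states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices $X,Y$. Hence
$$\operatorname{tr}e^{X_t+Y}-\operatorname{tr}e^{X_t}\le\tfrac1{64}\operatorname{tr}(e^{X_t}U)-\tfrac18\operatorname{tr}(e^{X_t}V).$$
Dividing by $r$ proves (3), because $\operatorname{tr}(e^{X_t}U)/r\le\gamma_t$. Taking expectations and applying Lemma 4.4 proves (4).

Under Assumption 4.1 we have $\xi\equiv0$. Summing (4) and using $\Phi_{n+1}\ge0$ gives
$$\mathbb E\sum_t\gamma_t\le64+8K\,\mathbb Em.$$
Finally, $\mathrm{TV}(q_t,\pi^*(\cdot\mid s_t))\le\Pr_t[a_t\ne\bar a_t]$. A step with $a_t\ne\bar a_t$ is alarmed or is a hidden mistake, which proves (5). $\square$

**Lemma 6.2.** *Under Assumption 4.2 and for any $\hat v$, the kernel version satisfies*
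$$\mathbb Em\le4B+4\zeta n,\qquad\mathbb Eh\le160B\log(3Kn^2)+320B+402\zeta n.$$
*This remains true if updates are skipped at some steps and those steps are not counted.*

*Proof.* All sums run over steps with updates. Let
$$\rho_t=\|f(z_t)-\mathbf e_{a_t}\|_2,\qquad\Sigma=\sum_t\rho_t^2,\qquad\bar\Sigma=\sum_t\|f(\bar z_t)-\mathbf e_{\bar a_t}\|_2^2.$$
Both $\Sigma$ and $\bar\Sigma$ have expectation at most $\zeta n$.

We first recall the standard perceptron argument. The perceptron starts from $W=0\in\mathcal H^K$ and predicts $\arg\max_a\langle W_a,\phi(z)\rangle$, with a fixed rule for ties. If it predicts $b$ and the label is $a\ne b$, it adds $\phi(z)$ to $W_a$ and subtracts it from $W_b$. This raises $\|W\|^2$ by at most 2 and changes $\langle W,f\rangle$ by at least $1-\sqrt2\rho_t$. By Cauchy–Schwarz,
$$m-\sqrt{2m\Sigma}\le\langle W,f\rangle\le\sqrt{2mB}.$$
Thus $m\le2(\sqrt B+\sqrt\Sigma)^2\le4B+4\Sigma$. In particular, $m\le 2B$ when $\zeta=0$.

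Next, (3) gives $r\Phi_{n+1}\le2Kn(1+n/64)\le3Kn^2$. Every eigenvalue of $X_{n+1}$ is therefore at most $\log(3Kn^2)$, and
$$\langle f,X_{n+1}f\rangle\le B\log(3Kn^2). \tag{6}$$

We bound the left side from below. Each imagined transition contributes a nonnegative amount. At a hidden mistake, the inequality $x^2+(1-x)^2\ge1/2$ gives
$$\langle f,\Psi_t(\tilde z_t)f\rangle\ge f_{\bar a_t}(\bar z_t)^2\ge\tfrac12-\|f(\bar z_t)-\mathbf e_{\bar a_t}\|_2^2.$$
For a real transition,
$$\langle f,\Psi_t(z_t)f\rangle=\sum_{a\ne M_t(z_t)}f_a(z_t)^2\le2\cdot\mathbb 1\{M_t(z_t)\ne a_t\}+2\rho_t^2.$$
Consequently,
$$\langle f,X_{n+1}f\rangle\ge\tfrac1{80}\big(h/2-\bar\Sigma\big)-\tfrac12(m+\Sigma).$$
With (6), this gives $h\le160B\log(3Kn^2)+80(m+\Sigma)+2\bar\Sigma$. Taking expectations completes the proof. $\square$

**Proof of Theorem 4.5.** Substitute Lemma 6.2 into (5), and use $B\ge1$ and $\log K\le K$. The sample complexity follows from $\mathbb E\,\ell(\hat\pi)=R_n/n$.

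For the running time, each block of $X_t$ is supported on the span of the features seen so far. Including $\phi(\tilde z_t)$, there are at most $2n$ such features, and their Gram matrix gives coordinates on this span. Evaluating $g_t(\tilde z_t)$ then takes at most $K$ exponentials of symmetric matrices of order at most $2n$. The perceptron uses the same coordinates. $\square$

**Proof of Theorem 4.6.** Use the classifier of Assumption 4.3, so that $m\le L$.

A *guess* $\omega$ is a partial function from $\{1,\dots,n\}$ to $A$, defined at no more than $L$ points. Let $r\le(eKn/L)^L$ be the number of guesses. Each guess runs its own copy of the classifier. At the end of step $t$, this copy receives $(\tilde z_t,\omega(t))$ if $\omega(t)$ is defined, and $(z_t,a_t)$ otherwise. Its behavior on inconsistent data may be arbitrary.

Let $M_{t,\omega}$ be the copy's model before step $t$. Take $\Psi_t(z)$ to be the diagonal matrix with entries $\mathbb 1\{M_{t,\omega}(z)\ne M_t(z)\}$. A diagonal entry $x$ of $X_t$ can increase only if $e^x/r\le g_t(\tilde z_t)\le1$. All entries therefore remain at most $\log r+1/80$.

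For a given run, define $\omega^*$ inductively by setting $\omega^*(t)=\bar a_t$ exactly when its copy mislabels $\tilde z_t=\bar z_t$. This copy receives only correctly labeled transitions. Whenever it mislabels $\tilde z_t$ or $z_t$, it errs on the example it receives. There are at most $L$ such steps, so $\omega^*$ is a guess.

At every other step, the $\omega^*$ entries of $\Psi_t(\tilde z_t)$ and $\Psi_t(z_t)$ indicate whether $M_t$ mislabels those transitions. Hence
$$\frac{h-L}{80}-\frac{m+L}4\le\log r+\frac1{80}.$$
This gives $h\le80L\log(eKn/L)+41L+1$, and (5) finishes the proof. $\square$

**Proof of Theorem 4.7.** We use three terms for steps:

- A step is *active* if its updates are performed.
- It is *faithful* if it is not alarmed, $\tilde z_t=\bar z_t$ and $M_t(\tilde z_t)=\bar a_t$.
- It is *on track* if all earlier steps of its episode are faithful.

Whether a step is active or on track is determined before it begins, and every on-track step is active. We count $m$ and $h$ over active steps.

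Faithfulness is decided before the real transition is drawn, and it implies $a_t=\bar a_t$. We can therefore couple each episode with an expert trajectory that takes the actions $\bar a_t$ and shares the robot's transitions until the first unfaithful step. Let $F$ be the number of episodes with an unfaithful step. The coupling and the convexity of TV give
$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^*})\le\frac{\mathbb EF}N,\qquad\mathbb E\sum_{t\text{ on track}}\xi(s_t)\le N\bar\xi.$$

Let $F_0$ count the episodes whose first unfaithful step is not alarmed, and let $\Gamma=\mathbb E\sum_{t\text{ on track}}\gamma_t$. Then
$$\mathbb EF_0\le N\bar\xi+\mathbb Eh,\qquad\mathbb EF\le\Gamma+\mathbb EF_0.$$

Active steps that are off track occur only in the episodes counted by $F_0$. Each such episode has at most one active alarmed step. Since the alarm probability is at least $\gamma_t/2$, the expected sum of $\gamma_t$ over active off-track steps is at most $2\,\mathbb EF_0$.

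Apply (4) to the on-track steps and (3) to the other active steps. Since $\Phi_{n+1}\ge0$,
$$\Gamma\le64+8K\,\mathbb Em+8N\bar\xi+2\,\mathbb EF_0.$$
Therefore $\mathbb EF\le64+8K\,\mathbb Em+3\,\mathbb Eh+11N\bar\xi$. Lemma 6.2 gives the result. $\square$

**Proof of Theorem 4.8.** Let $d=\lfloor B/16\rfloor\ge B/32$. We regard the evaluation of $\hat\pi$ as episode $N+1$ and bound the error in each of the $N+1$ episodes. In both families below, an action emits a *token* that is stored in the next state. The feature of a transition depends only on this token.

*The factor $K$.* Each step has an independent, visible context $i\in\{0,\dots,d\}$. Each $i\ge1$ has probability $p/d$, where $p\le Kd/(16n)$. The hidden parameter $\theta\in A^d$ is uniform. Fix a noise level $\eta\in[0,1/4]$ and put $\beta=\eta/(K-1)$.

In context $i\ge1$:

- The expert takes $\theta_i$ with probability $1-\eta$ and each other action with probability $\beta$.
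- An action $a\ne\theta_i$ emits token $a$.
- Action $\theta_i$ emits token $\theta_i$ with probability $\beta/(1-\eta)$, and a special token $\star_i$ otherwise.

In context 0, each action $a$ emits $a$, and the expert takes a fixed known action with the same noise.

In context $i\ge1$, the expert emits each token $a\in A$ with probability $\beta$, so $v$ does not depend on $\theta$. Give the tokens orthonormal features. Then $f_a=\mathbf e_a+\sum_{i:\theta_i=a}\mathbf e_{\star_i}$ satisfies Assumption 4.2 with $\zeta=0$ and squared norm $K+d\le B$.

Consider a step with context $i\ge1$, preceded by $\nu$ visits to $i$. Fix all contexts, all other randomness, and all $\theta_j$ with $j\ne i$. Until the robot takes $\theta_i$ in context $i$, its observations do not depend on $\theta_i$. It therefore takes $\theta_i$ within its first $\nu+1$ visits for at most $\nu+1$ values of $\theta_i$. Since $\mathbb E\nu\le2np/d\le K/8$,
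$$\Pr[a_t=\theta_i\mid\text{context }i]\le\frac1K+\frac18\le\frac58. \tag{7}$$
The expert's probability is at least $3/4$, so every step has expected error at least $p/8$. Taking $p=Kd/(16n)$ gives error at least $Kd/(128n)$ per step.

The known policy that imitates the expert in context 0 has error at most $p$, so supplying it as an initial policy does not help. Actions do not affect later contexts, so $u\le1$ for any cost in $[0,1]$ that depends on the context and action.

For the trajectory bound, take $p=\min\{1/T,Kd/(16n)\}$. The evaluation episode contains a nonzero context with probability $1-(1-p)^T\ge pT/2$. Conditioning on the time and value $i$ of the first such context can only decrease $\mathbb E\nu$, so (7) still holds at that step. Comparing the probabilities of taking $\theta_i$ there gives
$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi},\mathbb P^{\pi^*})\ge\frac{pT}{16}=\min\Big\{\frac1{16},\frac{Kd}{256N}\Big\}.$$

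*The logarithm.* Let $b=\lfloor\sqrt{\min\{T,n/d\}}\rfloor$ and $k=\lfloor\log b\rfloor$. We may assume $k\ge6$, since otherwise the first family already proves the theorem.

There are $d$ *courses*. Each course consists of $k$ consecutive *rooms*, and each room lasts $b-1$ steps and has $b$ tokens of its own. Course $i$ has one hidden marked token $\theta_i$, uniform among its $kb$ tokens and independent across courses.

An episode has $G=\lfloor T/b^2\rfloor$ slots of length $b^2$. Independently, each slot holds each course with probability $1/(4NG)$ and is otherwise empty. This is well defined because $4NG\ge2n/b^2\ge2d$. Outside the courses, action $a$ emits a dummy token $a$ and the expert takes action 1.

Within a room of course $i$, the state records the position and the set $D$ of the room's tokens not yet emitted during this visit. Note that $|D|\ge2$ at each decision.

- Action 1 emits a uniform token from $D\setminus\{\theta_i\}$.
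- Action 2 emits $\theta_i$ if $\theta_i\in D$.
- In all other cases, action $a$ emits the dummy token $a$.

The expert takes action 2 with probability $\mathbb 1\{\theta_i\in D\}/|D|$ and action 1 otherwise. Its token is uniform on $D$, so again $v$ does not depend on $\theta$.

Give dummy token $a$ the feature $\mathbf e_a$ and room token $o$ the feature $(\mathbf e_0+\mathbf e_o)/\sqrt2$, where all the $\mathbf e$'s are orthonormal. With $\sigma=\sqrt2\sum_i\mathbf e_{\theta_i}$, set
$$f_1=\mathbf e_1+\sqrt2\,\mathbf e_0-\sigma,\qquad f_2=\mathbf e_2+\sigma,\qquad f_a=\mathbf e_a\quad(a\ge3).$$
These satisfy Assumption 4.2 with $\zeta=0$ and squared norm $K+2+4d\le B$.

Condition on the history at the start of a course that has not appeared before. Its mark is still uniform. Let $p_j$ be the probability that the robot would take only action 1 in room $j$ if the course had no mark. Now suppose the mark lies in room $j$. Each earlier room $j'$ runs as if there were no mark, and contributes expected error at least $1-p_{j'}$.

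In room $j$, suppose the first $l$ actions are all 1. Averaged over the mark, a given sequence of $l$ distinct tokens has probability
$$\frac{b-l}b\cdot\frac1{(b-1)\cdots(b-l)}=\frac1{b(b-1)\cdots(b-l+1)}.$$
This equals its probability with no mark. The robot therefore takes only action 1 in room $j$ with probability $p_j$.

As long as it has taken only action 1 in this room, the mark remains in $D$, and its error is at least $1/|D|-(1-q_t(1))$. Summed over these steps, the terms $1-q_t(1)$ have expectation $1-p_j$. The expected error in room $j$ is thus at least
$$p_j\sum_{l=2}^b\frac1l-(1-p_j)\ge p_j(k-1)-(1-p_j).$$
Averaging over the marked room, the course contributes at least
$$\frac1k\sum_{j=1}^k\big[p_j(k-1)+(1-p_j)(k-j-1)\big]\ge\frac{k-3}2\ge\frac k4.$$

Any slot is preceded by at most $2NG$ others, so it holds a new course with probability at least $d/(8NG)$. Every episode therefore has expected total error at least $dk/(32N)$, which is $dk/(32n)$ per step. Since $k\ge c\log\min\{T,n/B\}$, the harder of the two families gives the stated bound.

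Finally, both families admit an online classifier with at most $d$ mistakes. It memorizes the labels of the special or marked tokens as it sees them, and predicts action 1 on all other room tokens. Taking $d=L$ proves the statements under Assumption 4.3. $\square$
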